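# Optimal Generalization Bounds from the Spectrum of the Gram Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schölkopf, Shawe-Taylor, Smola and Williamson bounded the error of a hyperplane with margin $\gamma$ through the eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ of the Gram matrix. We find, up to a constant, the best bound of this kind that a learner can attain. It is $(K+\ln(1/\delta))/m$, where $K$ is the largest $j$ with $\lambda_j\ge j\gamma^2$. The bound is attained by the Gaussian margin machine, a convex program that we use with no tuning, and no learner can improve its dependence on the spectrum. The same hyperplane has the optimal sample complexity for every kernel and every margin simultaneously. Our analysis covers all separating hyperplanes and implies the earlier theorem up to a constant.

## 1 Introduction

A large margin is worth more when the data occupy few directions of feature space. Schölkopf, Shawe-Taylor, Smola and Williamson [15] made this precise with an error bound of order $U\ln(em/U)\ln(m)/m$, where $U$ is computed from the margin and from products of eigenvalues of the Gram matrix.

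Later work has followed three lines.

- **Optimal bounds that ignore the spectrum.** The Support Vector (SV) machine has error of order $d/m$ in dimension $d$ [6], and of order $R^2/(\gamma^2m)$ for data of radius $R$ [12]. The tight radius–margin bound for arbitrary hyperplanes has one more logarithm [11, 13].
- **Spectral bounds.** Local Rademacher complexities lead to tail sums of the eigenvalues [4, 5], and on-line methods lead to log-determinants [7].
- **General optimal learners.** Votes of one-inclusion predictors achieve the optimal rate in terms of a shattering dimension [1, 2]. They are built for a given $\gamma$, are not hyperplanes, and are not known to be efficiently computable.

We show that one efficiently computable hyperplane has error $O((K+\ln(1/\delta))/m)$, where
$$K=\max\{j:\lambda_j\ge j\gamma^2\}$$
is read from the training data. There is no logarithm of $m$, and the sizes of the eigenvalues on either side of $\lambda_K$ play no role. Up to constants, this hyperplane also meets both optimal SV bounds and the bound of the general learners. It is the Gaussian margin machine of Crammer, Mohri and Pereira [8], who gave a PAC-Bayesian bound for it. Our contribution is the analysis.

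The closest proof is that of Hanneke and Kontorovich [12] for the SV machine. We take from them the reduction to counting sets of misclassified held-out points, and the entropy induction that does the counting. Their induction uses the Euclidean variance of the weight vector, which brings in the radius of the data. We replace the variance by a potential adapted to the local geometry of the solution (Lemma 3.4). This potential is unbounded, so we control it by a separate compression step (Lemma 3.6).

## 2 Background Results

Examples $(x_1,y_1),\dots,(x_m,y_m)$ are drawn independently from a Borel distribution $P$ on $\mathcal H\times\{-1,1\}$, where $\mathcal H$ is a separable real Hilbert space. No boundedness is assumed. We write $z_i=y_ix_i$, $[m]=\{1,\dots,m\}$, $R=\max_i\|x_i\|$ and
$$\mathrm{er}_P(w)=P\{y\langle w,x\rangle\le0\}.$$
The Gram matrix $G=[\langle x_i,x_j\rangle]$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, and $\lambda_{m+1}:=0$. Its nonzero eigenvalues are those of $S=\sum_iz_iz_i^\top$.

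**Definition 2.1 (Margin and Shattering)** *A vector $w$ separates an index set $A$ if $\langle w,z_i\rangle>0$ for all $i\in A$. If such a vector exists, $A$ is separable. A vector $u$ has margin $\gamma>0$ if $\|u\|\le1$ and $\langle u,z_i\rangle\ge\gamma$ for all $i$. For $X\subseteq\mathcal H$, let $d_\gamma(X)$ be the largest size of a subset of $X$ on which every labelling is realized with margin $\gamma$.*

The result to be improved is the following. We state it for threshold zero and treat other thresholds in Section 4.

**Theorem 2.2 ([15, Theorem 4.1])** *Let $U$ be the least $n\ge2$ for which*
$$6\min_{1\le j<n}\Big[\max_k 2^{\frac{1-j}{k}}(\lambda_1\cdots\lambda_k)^{\frac1{2k}}\Big]\min\Bigg(1,\,1.86\sqrt{\frac{\log(\frac m{n-j}+1)}{n-j}}\Bigg)\le\frac{\gamma}{8.001}.\tag{1}$$
*With confidence $1-\delta$, if $u$ has margin $\gamma$ and $U\le m$, then*
$$\mathrm{er}_P(u)=O\Big(\frac{U+\ln(2/\delta)}m\,\ln\frac{em}U\,\ln m\Big).\tag{2}$$

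In [15] the bracket in (1) is printed as the value at an index $k(j)$. The derivation there, through its (22) and Lemma 4.4, calls for the maximizing index $k(2^{j-1})$, so we use the maximum.

We next describe the learner. Let $\omega(t)=t-1-\ln t$. For a positive definite $\Sigma$ put
$$\|z\|_\Sigma=\|\Sigma^{1/2}z\|,\qquad\phi(\Sigma)=\tfrac12\operatorname{tr}\omega(\Sigma),\qquad f(w,\Sigma)=\tfrac12\|w\|^2+\phi(\Sigma).$$
Thus $f$ is the relative entropy of $N(w,\Sigma)$ with respect to $N(0,I)$. Operators act on a finite-dimensional subspace containing the vectors under discussion. By (3) below, the choice of subspace affects none of the minima.

**Definition 2.3 (Gaussian Margin Machine [8])** *A pair $(w,\Sigma)$ is feasible for a separable set $A$ if*
$$\langle w,z_i\rangle\ge\|z_i\|_\Sigma\quad\text{for all }i\in A.$$
*Let $(w_A,\Sigma_A)$ be the feasible pair minimizing $f$. Write $F(A)$ for the minimum and $T(A)=\|w_A\|^2$. The machine outputs $\hat w=w_{[m]}$, and we set $T=\|\hat w\|^2$. The excess of a vector $w$ that separates the sample is*
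$$\Delta(w)=\min\{f(w,\Sigma):(w,\Sigma)\text{ is feasible for }[m]\}-F([m]).$$

In the variables $(w,\Sigma^{1/2})$ the constraints are convex, and $f$ is strictly convex with compact sublevel sets. So the minimizer exists and is unique. For $A=\emptyset$ it is $(0,I)$.

Given positive numbers $h=(h_i)_{i\in A}$, we say that $\Sigma$ *fits* $h$ if $\|z_i\|_\Sigma\le h_i$ for all $i\in A$.

**Lemma 2.4 (Optimality Conditions, cf. [8])**

1. *Among operators fitting $h$, the function $\phi$ has a unique minimizer $\Sigma$. There are weights $p_i\ge0$, positive only if $\|z_i\|_\Sigma=h_i$, such that*
$$\Sigma^{-1}=I+\sum_ip_i\,z_iz_i^\top/h_i^2.\tag{3}$$
2. *If $A$ is separable, $\Sigma_A$ is this minimizer for $h_i=s_i:=\langle w_A,z_i\rangle$, and the weights can be chosen so that*
$$w_A=\sum_ip_iz_i/s_i,\qquad T(A)=\sum_ip_i=\operatorname{tr}(I-\Sigma_A).\tag{4}$$

**Proof:** Existence and uniqueness in part 1 again follow from compactness and strict convexity. Write the constraints as $\frac12(z_i^\top\Sigma z_i-h_i^2)\le0$, where in part 2 we put $h_i=\langle w,z_i\rangle$, which is positive near the optimum. The direction $-\Sigma$ strictly decreases every active constraint, so Karush–Kuhn–Tucker multipliers exist. Denote them by $p_i/h_i^2$.

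Stationarity in $\Sigma$ is (3), and stationarity in $w$ is the formula for $w_A$. Taking the inner product of that formula with $w_A$ gives $T(A)=\sum p_i$. Multiplying (3) by $\Sigma$ and taking traces gives the last equality. ∎

## 3 Counting Errors on an Extended Sample

The statistical part of our argument is a bound in terms of the observed quantities $T$ and $\Delta(w)$. Eigenvalues enter only in Section 4.

**Theorem 3.1** *There is an absolute constant $C$ such that, for all $P$, $m$ and $\delta\in(0,1)$, with confidence $1-\delta$ every $w$ that separates the sample satisfies*
$$\mathrm{er}_P(w)\le\frac Cm\Big(T+\Delta(w)\ln\Big(e+\frac m{\Delta(w)}\Big)+\ln\frac2\delta\Big).\tag{5}$$
*The middle term is read as zero when $\Delta(w)=0$, as it is for $\hat w$.*

The proof needs several lemmas. The first compares two covariances.

**Lemma 3.2** *Let $\Sigma$ and $p$ belong to $h$ as in Lemma 2.4(1). Let $\Sigma'$ fit $h'$, and put $M=(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})^{1/2}$. Then*
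$$\phi(\Sigma')-\phi(\Sigma)+\sum_ip_i\ln(h_i'/h_i)\ge0,\tag{6}$$
$$\phi(\Sigma')-\phi(\Sigma)+\sum_ip_i(h_i'/h_i-1)\ge\operatorname{tr}\omega(M).\tag{7}$$

**Proof:** We have $\phi(\Sigma')-\phi(\Sigma)=\frac12\operatorname{tr}[\Sigma(M^2-I)]-\operatorname{tr}\ln M$. For $p_i>0$, the vector $v_i=\Sigma^{1/2}z_i/h_i$ has norm one and $h_i'/h_i\ge\|Mv_i\|$. By (3), $\sum p_iv_iv_i^\top=I-\Sigma$.

Jensen's inequality gives $\ln\|Mv_i\|\ge v_i^\top(\ln M)v_i$. So the sum in (6) is at least $\operatorname{tr}[(I-\Sigma)\ln M]$, and the left side of (6) is at least $\frac12\operatorname{tr}[\Sigma\,\omega(M^2)]\ge0$.

Also $\|Mv_i\|\ge v_i^\top Mv_i$. So the sum in (7) is at least $\operatorname{tr}[(I-\Sigma)(M-I)]$, and the left side of (7) is at least $\operatorname{tr}\omega(M)+\frac12\operatorname{tr}[\Sigma(M-I)^2]$. ∎

We will average weight vectors that misclassify some of the points. This requires a convex extension of the objective to such vectors.

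**Definition 3.3 (Relaxed Objective)** *Fix a finite index set, not necessarily separable. For $\theta=(w,\xi)$, with one real slack $\xi_i$ per index, put*
$$s_i=\langle w,z_i\rangle,\qquad a_i=s_i+\xi_i,\qquad b_i=s_i+2\xi_i.$$
*Let $\Theta$ be the convex set on which $\xi_i\ge0$ and $\xi_i>-2s_i$ for all $i$. On $\Theta$ we have $0<a_i\le b_i\le3a_i$. Put $h_i=\sqrt{a_ib_i}$, let $\Sigma_\theta$ minimize $\phi$ among operators fitting $h$, and set $\Phi(\theta)=f(w,\Sigma_\theta)$.*

If $\xi_i=0$, then $h_i=s_i$ and the original $i$th constraint holds. We use two affine forms so that a change of slack cannot hide a change of score: $s_i=2a_i-b_i$.

Given weights $p$ for $\Sigma_\theta$, define the linear functional
$$\ell_\theta(v,\zeta)=\langle w,v\rangle-\frac12\sum_ip_i\Big(\frac{\langle v,z_i\rangle+\zeta_i}{a_i}+\frac{\langle v,z_i\rangle+2\zeta_i}{b_i}\Big).$$

**Lemma 3.4 (Curvature)** *Let $\theta,\theta'\in\Theta$ and $\Sigma=\Sigma_\theta$, and let $\Sigma'$ fit the numbers $h'$ belonging to $\theta'$. Put*
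$$D=f(w',\Sigma')-\Phi(\theta)-\ell_\theta(\theta'-\theta).$$
*Then $D\ge\frac12\|w'-w\|^2$, and for every $z\ne0$,*
$$\mu(z):=\frac{|\langle w'-w,z\rangle|+\big|\|z\|_{\Sigma'}-\|z\|_\Sigma\big|}{\|z\|_\Sigma}\le8\sqrt D+14D.\tag{8}$$
*In particular $\Phi$ is convex, and for $0\le\epsilon\le1$,*
$$\mu(z)\ge\epsilon\quad\Longrightarrow\quad D\ge\epsilon^2/100.\tag{9}$$

**Proof:** Let $\alpha_i=a_i'/a_i$ and $\beta_i=b_i'/b_i$, so that $h_i'/h_i=\sqrt{\alpha_i\beta_i}$. Then
$$D=\tfrac12\|w'-w\|^2+\phi(\Sigma')-\phi(\Sigma)+\tfrac12\sum_ip_i(\alpha_i+\beta_i-2).$$
Inequality (6), and inequality (7) with $\sqrt{\alpha_i\beta_i}\le(\alpha_i+\beta_i)/2$, give respectively
$$D\ge\tfrac12\|w'-w\|^2+\tfrac12\sum_ip_i\big(\omega(\alpha_i)+\omega(\beta_i)\big),\qquad D\ge\operatorname{tr}\omega(M).\tag{10}$$
This proves the first claim. Below we use the elementary bound $\omega(1+y)\ge y^2/(2+2|y|)$ for $y>-1$. Its right side increases with $|y|$.

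Let $r=\|\Sigma^{-1/2}(w'-w)\|$ and $t_i=|s_i'-s_i|/h_i$. By (3),
$$r^2=\|w'-w\|^2+\sum_ip_it_i^2,$$
and Cauchy–Schwarz gives $t_i\le r$. Next,
$$s_i'-s_i=2a_i(\alpha_i-1)-b_i(\beta_i-1),$$
and $2a_i+b_i\le3h_i$ because $1\le b_i/a_i\le3$. Hence one of $|\alpha_i-1|$ and $|\beta_i-1|$ is at least $t_i/3$, so
$$\omega(\alpha_i)+\omega(\beta_i)\ge t_i^2/(18+6r).$$
The first inequality in (10) now yields $D\ge r^2/(36+12r)$. Thus $r\le6\sqrt D+12D$.

The second inequality in (10), applied to each eigenvalue of $M$, yields $\|M-I\|\le\sqrt{2D}+2D$. Since $\|z\|_{\Sigma'}=\|M\Sigma^{1/2}z\|$, we have $\mu(z)\le r+\|M-I\|$. This proves (8), and (9) follows. Taking $\Sigma'=\Sigma_{\theta'}$ shows that $\ell_\theta$ is a subgradient of $\Phi$ at $\theta$, so $\Phi$ is convex. ∎

Part 2 of the next lemma is an analogue of the volume reduction in the method of inscribed ellipsoids [16].

**Lemma 3.5 (Adding and Removing a Point)** *Let $A$ be separable, with weights $p$ as in (4).*

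1. *If $(w',\Sigma')$ is feasible for $A$, then $\frac12\|w'-w_A\|^2\le f(w',\Sigma')-F(A)$.*
2. *If $A\cup\{j\}$ is separable and $\langle w_A,z_j\rangle\le\frac45\|z_j\|_{\Sigma_A}$, then $F(A\cup\{j\})\ge F(A)+1/2500$.*
3. *If $i\in A$ and $p_i\le1/84$, then $F(A)-F(A\setminus\{i\})\le288p_i^2$.*

**Proof:** Apply Lemma 3.4 on the index set $A$ with $\theta=(w_A,0)$. By (4),
$$D=f(w',\Sigma')-F(A)+\tfrac32\sum_lp_l\xi_l'/s_l.$$
Part 1 is the case $\xi'=0$. For part 2, take $\xi'=0$ and let $(w',\Sigma')$ be optimal for $A\cup\{j\}$. Then $\langle w',z_j\rangle\ge\|z_j\|_{\Sigma'}$, so $\mu(z_j)\ge1/5$ and (9) applies.

For part 3, let $(w',\Sigma')$ be optimal for $A\setminus\{i\}$. Put $g=\max(0,\|z_i\|_{\Sigma'}-s_i')$. Set $\xi_i'=2g$ and all other slacks to zero. Then $\theta'\in\Theta$ and $\Sigma'$ fits $h'$. If $p_i>0$, then $s_i=\|z_i\|_{\Sigma_A}$, so $g/s_i\le\mu(z_i)$. Whether or not $p_i$ vanishes,
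$$F(A)-F(A\setminus\{i\})=3p_ig/s_i-D\le24p_i\sqrt D+42p_iD-D.$$
The right side is at most $24p_i\sqrt D-D/2\le288p_i^2$. ∎

These estimates give a small subset of the data that nearly determines $F$. Similar exchange arguments produce core-sets for balls [3]. The stability property below is that of the compression schemes in [6].

Fix $z_1,\dots,z_n$ and a total order on the subsets of $[n]$. The *core* of a separable $J\subseteq[n]$ is the first maximizer of $F(A)-|A|/3200$ over $A\subseteq J$.

**Lemma 3.6 (Cores)** *If $A$ is the core of $J$, then $A$ is the core of every $Q$ with $A\subseteq Q\subseteq J$, and*
$$|A|\le15360\,T(J),\qquad F(J)\le F(A)+\tfrac92T(J).$$

**Proof:** The first claim is immediate from the definition.

Adding a point of $J$ to $A$ raises $F$ by at most $1/3200$. By Lemma 3.5(2), the pair $(\frac54w_A,\Sigma_A)$ is therefore feasible for $J$. With Lemma 3.5(1) this gives
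$$\tfrac12\|w_J-w_A\|^2\le F(J)-F(A)\le\tfrac9{32}T(A).$$
Hence $\|w_J-w_A\|\le\frac34\|w_A\|$, so $T(A)\le16T(J)$. The bound on $F(J)$ follows.

Removing a point of $A$ lowers $F$ by at least $1/3200=288/960^2$. By Lemma 3.5(3), every weight of $A$ is at least $1/960$. So (4) gives $|A|\le960\,T(A)$. ∎

**Proposition 3.7 (Counting)** *Let $z_1,\dots,z_n$ be arbitrary, let $1\le q<n$ and $k>0$, and put $\Delta_0=k/\ln(en/q)$. Call a set $B\subseteq[n]$ of size $q$ bad if $J_B=[n]\setminus B$ is separable, $T(J_B)\le k$, and some pair $(w^B,\Sigma^B)$ feasible for $J_B$ satisfies*
$$f(w^B,\Sigma^B)\le F(J_B)+\Delta_0,\qquad\langle w^B,z_i\rangle\le0\quad(i\in B).$$
*There are at most $\exp(30000k+4q)$ bad sets.*

**Proof:** Fix a pair for each bad set, and use Definition 3.3 on the index set $[n]$. Let $\theta^B=(w^B,\xi^B)$, where the slacks vanish on $J_B$ and are so large on $B$ that $\theta^B\in\Theta$ and $\Sigma^B$ fits the resulting $h$. Then
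$$\Phi(\theta^B)\le F(J_B)+\Delta_0,\qquad\|w^B\|^2\le\big(\sqrt k+\sqrt{2\Delta_0}\big)^2\le6k.\tag{11}$$
The second bound uses Lemma 3.5(1) and $\Delta_0\le k$.

For a nonempty family $\mathcal C$ of bad sets, let $\bar\theta=(\bar w,\bar\xi)$ be the average of the $\theta^B$ over $\mathcal C$. Put $\bar\Sigma=\Sigma_{\bar\theta}$ and
$$\Psi(\mathcal C)=\frac1{|\mathcal C|}\sum_{B\in\mathcal C}\Phi(\theta^B)-\Phi(\bar\theta)\ge0.$$
Call an index *free* if it belongs to some but not all members of $\mathcal C$. A free index has $z_i\ne0$.

*Step 1: splitting on a free index $i$.* Let $\mathcal C_1$ consist of the members containing $i$ and $\mathcal C_0$ of the others. Let their averages be $\theta_1$ and $\theta_0$, and put $\pi=|\mathcal C_1|/|\mathcal C|$. With $H$ the binary entropy,
$$\ln|\mathcal C|=(1-\pi)\ln|\mathcal C_0|+\pi\ln|\mathcal C_1|+H(\pi).\tag{12}$$
For $j=0,1$, let $D_j$ and $\mu_j=\mu(z_i)$ be the quantities of Lemma 3.4 with $\theta=\bar\theta$, $\theta'=\theta_j$ and $\Sigma'=\Sigma_{\theta_j}$, using the same weights in both cases. The linear terms cancel, so
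$$\Psi(\mathcal C)=(1-\pi)\Psi(\mathcal C_0)+\pi\Psi(\mathcal C_1)+\Gamma,\qquad\Gamma=(1-\pi)D_0+\pi D_1.\tag{13}$$

The $i$th slack of $\theta_0$ vanishes, so $\langle w_0,z_i\rangle\ge\|z_i\|_{\Sigma_{\theta_0}}$. Also $\langle w_1,z_i\rangle\le0$. Hence
$$\|z_i\|_{\bar\Sigma}\le\big(\|z_i\|_{\bar\Sigma}-\|z_i\|_{\Sigma_{\theta_0}}\big)+\langle w_0-\bar w,z_i\rangle+\langle\bar w-w_1,z_i\rangle.$$
Thus $\mu_0+\mu_1\ge1$, and (9) gives
$$\Gamma\ge\min(\pi,1-\pi)/400.\tag{14}$$
For every $\tau\in(0,1]$ we have $H(\pi)\le\pi\ln(e/\pi)\le\pi\ln(1/\tau)+\tau$. Since $H(\pi)=H(1-\pi)$, (14) implies
$$H(\pi)\le400\,\Gamma\ln(1/\tau)+\tau.\tag{15}$$

*Step 2: families with small potential.* Take $\tau=q/n$ in (15). Induction on the number $\mathrm{fr}(\mathcal C)$ of free indices, using (12) and (13), gives
$$\ln|\mathcal C|\le400\,\Psi(\mathcal C)\ln(n/q)+\mathrm{fr}(\mathcal C)\,q/n.$$
The base case is a family with one member. In particular,
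$$\Psi(\mathcal C)\le2\Delta_0\quad\Longrightarrow\quad\ln|\mathcal C|\le800k+q.\tag{16}$$

*Step 3: grouping by cores.* Group the bad sets according to the core $A$ of $J_B$, and choose one $B$ from each group. Let $Q$ be a uniformly random subset of $[n]$. By Lemma 3.6, the events $A\subseteq Q\subseteq J_B$ are disjoint for different groups, because each determines the core of $Q$. Each has probability $2^{-|A|-q}$. So there are at most $2^{15360k+q}$ groups. This is the usual counting argument for systems of set pairs.

If $\mathcal C$ lies within one group, then $\bar\xi$ vanishes on $A$. Hence $(\bar w,\bar\Sigma)$ is feasible for $A$ and $\Phi(\bar\theta)\ge F(A)$. By (11) and Lemma 3.6,
$$\Psi(\mathcal C)\le\tfrac92k+\Delta_0\le6k.\tag{17}$$

*Step 4: choosing an index.* Let $\mathcal C$ lie within one group, and suppose that $\Psi=\Psi(\mathcal C)>2\Delta_0$. Put $\epsilon=\Psi/(36k)\le1/6$. We claim that some free index satisfies
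$$\langle\bar w,z_i\rangle<(1-\epsilon)\|z_i\|_{\bar\Sigma}.\tag{18}$$
Suppose not. An index in no member of $\mathcal C$ has $\bar\xi_i=0$, so it cannot satisfy (18) either. Therefore $(\bar w/(1-\epsilon),\bar\Sigma)$ is feasible for every $J_B$ with $B\in\mathcal C$. Since $(1-\epsilon)^{-2}-1\le6\epsilon$ and $\|\bar w\|^2\le6k$, (11) gives
$$\Phi(\theta^B)\le\Phi(\bar\theta)+18\epsilon k+\Delta_0.$$
Averaging yields $\Psi\le\Psi/2+\Delta_0$, a contradiction.

For an index satisfying (18) we have $\mu_0\ge\epsilon$, so (9) gives
$$\Gamma\ge(1-\pi)\epsilon^2/100.\tag{19}$$

*Step 5: the induction.* This step follows the scheme of [12]. Let $\chi(x)=x\ln(36ek/x)$, with $\chi(0)=0$. This function is concave, and it is nonnegative and increasing on $[0,6k]$. Let $N(\mathcal C)=q-|\bigcap_{B\in\mathcal C}B|$. We prove by induction on $|\mathcal C|$ that, within one group,
$$\ln|\mathcal C|\le800k+q+2N(\mathcal C)+1000\,\chi(\Psi(\mathcal C)).\tag{20}$$
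If $\Psi\le2\Delta_0$, this follows from (16). Otherwise split on the index from Step 4. As $\chi'(\Psi)=\ln(1/\epsilon)$, concavity and (13) give
$$(1-\pi)\chi(\Psi(\mathcal C_0))+\pi\chi(\Psi(\mathcal C_1))\le\chi(\Psi)-\Gamma\ln(1/\epsilon).$$
Also $(1-\pi)N(\mathcal C_0)+\pi N(\mathcal C_1)\le N(\mathcal C)-\pi$. By (12), it remains to show that
$$H(\pi)\le2\pi+1000\,\Gamma\ln(1/\epsilon).$$
This is clear if $\pi>1/2$. If $\pi\le1/2$, then (19) gives $\epsilon^2\le200\Gamma$. Taking $\tau=\epsilon^2$ in (15) gives $H(\pi)\le800\Gamma\ln(1/\epsilon)+200\Gamma$, which suffices because $\ln(1/\epsilon)>1$. This proves (20).

Finally $\chi(6k)\le17k$, so each group has at most $\exp(17800k+3q)$ members. Multiplying by the number of groups proves the proposition. ∎

**Proof of Theorem 3.1:** For an integer $q\ge1$, put $n=m+q$, $k=q/30000$ and $\Delta_0=k/\ln(en/q)$. Let $E_q$ be the event that the sample is separable, $T\le k$, and some separating $w$ has $\Delta(w)\le\Delta_0$ and $\mathrm{er}_P(w)>e^6q/m$. Events of this form are projections of Borel sets, so they are measurable for the completed product measure.

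Draw $q$ further examples. Given a sample in $E_q$, its witness $w$ misclassifies all of them with probability at least $(e^6q/m)^q$. When that happens, $\{m+1,\dots,n\}$ is bad. By exchangeability and Proposition 3.7,
$$\Pr(E_q)\,(e^6q/m)^q\le e^{5q}\Big/\binom nq\le e^{5q}(q/m)^q.$$
Thus $\Pr(E_q)\le e^{-q}$. With probability at least $1-\delta$, no $E_q$ with $q\ge\ln(2/\delta)$ occurs.

On that event take any separating $w$, write $\Delta=\Delta(w)$, and choose
$$q=\big\lceil30000\big(T+2\Delta\ln(e+m/\Delta)\big)+\ln(2/\delta)\big\rceil.$$
Then $T\le k$. If $\Delta>0$, then $q\ge\Delta$ gives $\ln(en/q)\le2\ln(e+m/\Delta)$. So $\Delta\le\Delta_0$ in all cases. Hence $\mathrm{er}_P(w)\le e^6q/m$, which implies (5) with $C=60000e^6$. ∎

The constant is large and has not been optimized. In expectation a small one is available.

**Proposition 3.8 (Leave-One-Out)** *If $A$ is separable, at most $7T(A)$ indices $i\in A$ satisfy $\langle w_{A\setminus\{i\}},z_i\rangle\le0$. Hence, if samples of size $m+1$ are almost surely separable,*
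$$\mathbb E\,\mathrm{er}_P(\hat w)\le\frac{7\,\mathbb E\,T([m+1])}{m+1}.$$

**Proof:** By (4) and exchangeability, it suffices to show that each such index has $p_i>1/7$. Suppose that $p_i\le1/7$.

Let $(w,\Sigma)$ and $(w',\Sigma')$ be optimal for $A$ and $A\setminus\{i\}$. With $M$ as in Lemma 3.2, put
$$\nu=\|M\|,\qquad r=\|\Sigma^{-1/2}(w'-w)\|,\qquad t_j=s_j'/s_j-1,\qquad t=-t_i\ge1.$$
Then $|t_j|\le r$ and $r^2=\|w'-w\|^2+\sum p_jt_j^2$. By (4),
$$0\ge F(A\setminus\{i\})-F(A)=\tfrac12\|w'-w\|^2+\sum_jp_jt_j+\phi(\Sigma')-\phi(\Sigma).$$
Apply (6) and (7) with $h_j'=s_j'$ for $j\ne i$ and $h_i'=\nu s_i$. This gives
$$\tfrac12\|w'-w\|^2+\sum_{j\ne i}p_j\,\omega(1+t_j)\le p_i(t+\ln\nu),\qquad\omega(\nu)\le p_i(t-1+\nu).$$
The function $\omega(1+y)/y^2=\int_0^1v(1+vy)^{-1}dv$ is decreasing and equals $1/2$ at zero. So the left side of the first inequality is at least
$$(r^2-p_it^2)\,\omega(1+r)/r^2\ge\tfrac67\,\omega(1+t).$$

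Now use $\omega(x)\ge x/2-\ln2$. The second inequality gives $\nu\le2+0.4(t-1)$, so $\ln\nu\le\ln2+0.2(t-1)$. The first then gives
$$6(1-\ln2)+3(t-1)\le1+\ln2+1.2(t-1).$$
This is false for $t\ge1$, since $7\ln2<5$. ∎

## 4 Main Result

We now express Theorem 3.1 through the spectrum. Write $\ln_+=\max(0,\ln)$ and
$$K_\gamma=\max\{j:\lambda_j\ge j\gamma^2\},\qquad L_\gamma=\min_{t>0}\Big(t+\sum_j\ln_+\frac{\lambda_j}{t\gamma^2}\Big).$$
If some $u$ has margin $\gamma$, then $\lambda_1\ge u^\top Su\ge m\gamma^2$, so $K_\gamma\ge1$.

**Theorem 4.1** *Let $C$ be the constant of Theorem 3.1. For all $P$, $m$ and $\delta\in(0,1)$, with confidence $1-\delta$ the following hold for every $\gamma>0$ and every $u$ with margin $\gamma$ on the sample.*

1. *The Gaussian margin machine satisfies*
$$\mathrm{er}_P(\hat w)\le\frac Cm\Big(\min\Big\{3K_\gamma+1,\ \frac{R^2}{\gamma^2},\ 8d+2\Big\}+\ln\frac2\delta\Big),\tag{21}$$
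*where $d=d_\gamma(\{x_1,\dots,x_m\})$.*
2. *The vector $u$ itself satisfies*
$$\mathrm{er}_P(u)\le\frac{2C}m\Big(L_\gamma\ln\Big(e+\frac m{L_\gamma}\Big)+\ln\frac2\delta\Big).\tag{22}$$

*If the number $U$ of Theorem 2.2 is at most $m$, then $K_\gamma<4U$ and $L_\gamma\le3U$.*

Part 1 is the principal claim. Part 2 is a by-product, which recovers Theorem 2.2 with one logarithm fewer. Part 1 rests on two deterministic lemmas.

**Lemma 4.2** *Let $u$ have margin $\gamma$, and let $V$ be a finite-dimensional subspace within distance $\rho$ of every $x_i$. Then*
$$T\le2\dim V+\rho^2/\gamma^2.$$
*In particular, $T\le2j+\lambda_{j+1}/\gamma^2$ for $0\le j\le m$.*

**Proof:** Let $\Sigma=\Sigma_{[m]}$, with $p_i$ and $s_i$ as in (4), and let $\Pi$ be the orthogonal projection onto $V$. By (3), $\Sigma\preceq I$ and $I-\Sigma=\sum p_i\Sigma z_iz_i^\top/s_i^2$. Therefore
$$T=\operatorname{tr}[\Pi(I-\Sigma)]+\sum_i\frac{p_i}{s_i^2}\langle(I-\Pi)z_i,\Sigma z_i\rangle\le\dim V+\rho\sum_i\frac{p_i}{s_i},$$
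where we used $\|\Sigma z_i\|\le\|z_i\|_\Sigma\le s_i$. By (4), $\gamma\sum p_i/s_i\le\langle u,\hat w\rangle\le\sqrt T$. Hence
$$T\le\dim V+\frac\rho\gamma\sqrt T\le\dim V+\frac{\rho^2}{2\gamma^2}+\frac T2,$$
which proves the first claim.

For the second, let $V$ be spanned by the leading $j$ eigenvectors of $S$, or be the range of $S$ if its rank is smaller. Every unit vector $v\perp V$ has $\langle v,x_i\rangle^2\le v^\top Sv\le\lambda_{j+1}$. So we may take $\rho^2=\lambda_{j+1}$. ∎

**Lemma 4.3** *Let $d=d_\gamma(\{x_1,\dots,x_m\})$. Some subspace of dimension at most $2d$ is within distance $\gamma\sqrt{4d+2}$ of every $x_i$.*

**Proof:** We may assume that the points span more than $2d$ dimensions. As in Auerbach's lemma, choose $2d+1$ of them, indexed by $J$, that span a parallelepiped of largest volume. Let $(v_i)_{i\in J}$ be the dual basis in their span, and let $V_i$ be the span of the chosen points other than $x_i$.

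The distance from $x_i$ to $V_i$ is $1/\|v_i\|$. By maximality, no sample point is farther from $V_i$. So we are done unless $\|v_i\|^2<1/((4d+2)\gamma^2)$ for all $i\in J$.

In that case, for uniform random signs $\sigma_i$, the vector $u_\sigma=\gamma\sum\sigma_iv_i$ satisfies $\mathbb E\|u_\sigma\|^2<1/2$ and $\sigma_i\langle u_\sigma,x_i\rangle=\gamma$. By Markov's inequality, more than
$$2^{2d}=\sum_{j\le d}\binom{2d+1}j$$
labellings of $J$ are realized with margin $\gamma$. By Sauer's lemma [14], a family of more than this many labellings shatters $d+1$ points. This contradicts the definition of $d$. ∎

**Proof of Theorem 4.1:** We work on the event of Theorem 3.1. Apply Lemma 4.2 three times.

- With $j=K_\gamma$ we have $\lambda_{j+1}<(j+1)\gamma^2$, so $T\le3K_\gamma+1$.
- With $V=\{0\}$ we get $T\le R^2/\gamma^2$.
- With the subspace of Lemma 4.3 we get $T\le8d+2$.

Since $\Delta(\hat w)=0$, part 1 follows.

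For part 2, let $t$ attain the minimum defining $L_\gamma$. Let $\Sigma$ act as $\min(1,t\gamma^2/\lambda)$ on the $\lambda$-eigenspace of $S$, and as the identity on its kernel. Then
$$\|z_i\|_\Sigma^2\le\|\Sigma^{1/2}S\Sigma^{1/2}\|\le t\gamma^2,$$
so $(\sqrt t\,u,\Sigma)$ is feasible. As $F([m])\ge T/2$ and $\omega(x)\le\ln(1/x)$ for $x\le1$,
$$T/2+\Delta(\sqrt t\,u)\le f(\sqrt t\,u,\Sigma)\le L_\gamma/2.$$
Scaling does not change the error, and $x\ln(e+m/x)$ is increasing. So (5) gives (22).

Finally let $U\le m$. At $n=U$, the last factor on the left of (1) is at least $U^{-1/2}$. Hence $(\lambda_1\cdots\lambda_k)^{1/2k}\le2^{U/k}\gamma\sqrt U$ for every $k$, which means that
$$\sum_j\ln_+\frac{\lambda_j}{U\gamma^2}\le U\ln4.\tag{23}$$
Taking $t=U$ gives $L_\gamma\le3U$. If $K_\gamma\ge4U$, the left side of (23) would be at least $K_\gamma\ln4$, which is impossible. ∎

The gain in part 1 can exceed the two logarithms visible in (2). Suppose that $\lambda_j$ is of order $me^{-j}$ and $\gamma=m^{-1/2}$. Then $K_\gamma=O(\ln m)$, whereas (23) forces $U=\Omega(\ln^2m)$. For fixed $\delta$, the bound (2) is of order at least $\ln^4(m)/m$, and (21) is $O(\ln(m)/m)$. The optimal SV bounds of [6, 12] do not tend to zero here, since the rank is $m$ and $R^2/\gamma^2=\Omega(m)$.

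**Thresholds.** The theorem in [15] allows a fixed threshold $c$, with $\gamma=\min_i|\langle u,x_i\rangle-c|$. Replace $x$ by $(x,c)$ and $u$ by $(u,-1)/\sqrt2$. The margin becomes $\gamma/\sqrt2$, and the new eigenvalues satisfy $\lambda_{j+1}'\le\lambda_j$ by interlacing. Lemma 4.2 then gives $T\le4K_\gamma+4$ in terms of the original spectrum, where an empty maximum is read as zero.

Moreover $|c|\le\gamma+\sqrt{\lambda_1}$, so $\lambda_1'\le5m\max(\lambda_1,\gamma^2)$. With $t=2U$, (23) bounds the new value of $L$ by $5U+\ln(5m)$. Thus (22) implies (2) for every fixed threshold.

**Computation.** The program is invariant under isometries and $\hat w$ lies in the span of the data, so only kernel evaluations are needed. In that span it has $O(m^2)$ variables $(w,\Sigma^{1/2})$. The optimum has $\|\hat w\|^2\le m$ and $\Sigma\preceq I$. The feasible set contains the ball of radius $\gamma/(4R)$ about $(u,\frac\gamma{2R}I)$, on which $f=O(m\ln(eR/\gamma))$.

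The ellipsoid method therefore reaches excess $1/\ln(e+m)$ in a number of arithmetic operations polynomial in $m$ and $\ln(R/\gamma)$. By (5), stopping there adds at most $2C/m$ to (21).

**Non-separable data.** These can be handled by the device of Freund and Schapire [10]. Fix $\eta>0$, run the machine on the vectors $(z_i,\sqrt\eta\,e_i)$ with orthonormal $e_i$, and let $\hat w_\eta$ be the $\mathcal H$-component of its output.

**Corollary 4.4** *For every $P$, with confidence $1-\delta$, for all $v\in\mathcal H$ and $0\le j<m$,*
$$\mathrm{er}_P(\hat w_\eta)\le\frac Cm\Big(2j+(\lambda_{j+1}+\eta)\Big(\|v\|^2+\frac1\eta\sum_i\zeta_i^2\Big)+\ln\frac2\delta\Big),$$
*where $\zeta_i=\max(0,1-\langle v,z_i\rangle)$.*

**Proof:** The augmented Gram matrix has eigenvalues $\lambda_j+\eta$. The vector $(v,\eta^{-1/2}\sum\zeta_ie_i)$ has inner product at least one with every augmented point. So Lemma 4.2 bounds $T$ by the first two terms in the bracket.

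To apply Theorem 3.1, give each example an independent uniform tag from $N$ orthonormal vectors in place of $e_i$. The training tags are distinct except with probability $m^2/N$, and then $T$ and $\hat w_\eta$ do not depend on them. A test tag equals a training tag with probability at most $m/N$. The claim therefore holds with confidence $1-\delta-m^2/N$ and an extra term $m/N$. Let $N\to\infty$. ∎

## 5 Lower Bounds

The index $K_\gamma$ cannot be replaced by a quantity of smaller order, whatever the learner and whatever the shape of the spectrum. Since margin $\gamma$ forces $\lambda_1\ge m\gamma^2$, the condition on $\Lambda_1$ below is necessary up to a factor of two.

**Theorem 5.1** *Let $\Lambda_1\ge\dots\ge\Lambda_m\ge0$ satisfy $\Lambda_1\ge2m\gamma^2$ and $K:=\max\{j:\Lambda_j\ge j\gamma^2\}\ge2$. For every learner, possibly randomized and with arbitrary output, there is a linearly separable distribution on $\ell_2\times\{-1,1\}$ for which the following all hold with probability at least $1/2$:*

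- *some vector has margin $\gamma$ on the sample;*
- *$\lambda_j\le\Lambda_j$ for all $j$;*
- *the learner's error is at least $K/(36m)$.*

**Proof:** We adapt the rare-point construction of [9]. Let $l=\lfloor K/2\rfloor\ge K/3$ and $\pi=l/(4m)$. With probability $1-\pi$, draw the point $\sqrt2\gamma e_0$ with label $1$. Otherwise draw a rare point $\sqrt K\gamma e_j$, with $j$ uniform in $[N]$, and give it label $\sigma_j$. For now the $\sigma_j$ are independent uniform signs.

By Markov's inequality, the sample has at most $l$ rare points with probability at least $3/4$. They are distinct with probability tending to one as $N\to\infty$. When both events occur, the vector
$$u=e_0/\sqrt2+K^{-1/2}\sum_{j\text{ seen}}\sigma_je_j$$
has margin $\gamma$. There are then at most $l+1\le K$ nonzero eigenvalues. One is at most $2m\gamma^2\le\Lambda_1$, and the others equal $K\gamma^2\le\Lambda_K$. Hence $\lambda_j\le\Lambda_j$ for all $j$.

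The labels of unseen points are independent of the learner's output. With probability tending to one, it misclassifies at least $N/3$ rare points and so has error at least $\pi/3\ge K/(36m)$. For large $N$ all these events hold together with probability at least $1/2$. The same is then true for some fixed choice of signs. ∎

Optimality also holds for each kernel separately, with $X$ the image of its feature map.

**Corollary 5.2** *Let $X\subseteq\mathcal H$ and $\gamma>0$ satisfy $2\le d_\gamma(X)<\infty$. Consider the distributions on $X\times\{-1,1\}$ for which some vector has margin $\gamma$ almost surely. For $\epsilon\le1/8$ and $\delta\le1/100$, the minimax sample size for error $\epsilon$ with confidence $1-\delta$ is*
$$\Theta\big((d_\gamma(X)+\ln(1/\delta))/\epsilon\big),$$
*with absolute constants. The Gaussian margin machine attains it without knowing $X$, $\gamma$, $\epsilon$ or $\delta$.*

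**Proof:** The upper bound follows from the third entry in (21). For the lower bound, restrict to distributions on a shattered set of size $d=d_\gamma(X)$. All labellings of this set are allowed. In the stated range, learning a class of VC dimension $d\ge2$ requires $\Omega((d+\ln(1/\delta))/\epsilon)$ examples [9]. ∎

Finally, (21) cannot hold for every hyperplane of margin $\gamma$. Let $x=(\cos t,\sin t,1)$ with $t$ uniform on the circle, and let all labels be $1$. Then $K_\gamma\le3$ for every $\gamma$. A separating hyperplane can nevertheless cut off the middle half of the largest gap between sample points, and this arc typically has mass of order $\ln(m)/m$. So the optimal rate requires a rule for choosing among separators.

## 6 Conclusions

The best error that can be guaranteed from the margin and the Gram spectrum is governed by the index at which $\lambda_j$ falls below $j\gamma^2$. The Gaussian margin machine attains this error, and the squared norm of its weight vector gives a bound that can be read directly from the solution.

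Three limitations remain. Our high-probability comparisons hold up to a large constant, far above the constant 648 in [12], although Proposition 3.8 suggests that it can be reduced considerably. The optimal bound is proved for the Gaussian margin machine and its approximate solutions, while for the SV machine we obtain only (5) and (22). Corollary 4.4 charges for training errors through squared slacks, and we do not claim that it is optimal.

## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *Proceedings of FOCS*, 2023.

[2] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *Proceedings of FOCS*, 2021.

[3] M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. *Computational Geometry*, 40:14–22, 2008.

[4] P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33:1497–1537, 2005.

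[5] G. Blanchard, O. Bousquet, and P. Massart. Statistical performance of support vector machines. *Annals of Statistics*, 36:489–531, 2008.

[6] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Proceedings of COLT*, 2020.

[7] N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50:2050–2057, 2004.

[8] K. Crammer, M. Mohri, and F. Pereira. Gaussian margin machines. In *Proceedings of AISTATS*, pages 105–112, 2009.

[9] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261, 1989.

[10] Y. Freund and R. E. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37:277–296, 1999.

[11] A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In *Proceedings of ICML*, 2020.

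[12] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[13] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

[14] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

[15] B. Schölkopf, J. Shawe-Taylor, A. J. Smola, and R. C. Williamson. Generalization bounds via eigenvalues of the Gram matrix. NeuroCOLT2 Technical Report NC2-TR-1999-035, 1999.

[16] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 37:226–230, 1988.
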